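# Sharp oracle inequalities for local minima without a side constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for stationary points of nonconvex penalized estimators are usually proved inside an $\ell_1$-ball whose radius must be neither too small nor too large. We ask which stationary points keep the guarantee when the ball is removed. For corrected linear regression, whose objective is then unbounded below, the answer holds for every norm penalty and every regression vector. A stationary point either satisfies a sharp oracle inequality or has larger risk than the zero vector. The first case occurs exactly when its objective value is at most that of zero, and so includes every local minimum. For the corrected Lasso with isotropic Gaussian design we find the exact thresholds. There can be $(1-o(1))3^p$ stationary points, yet precisely one is a local minimum once the tuning parameter exceeds the noise level by any fixed factor. We also treat corrected SLOPE and sparse PCA.

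**Keywords:** errors in variables, local minima, mountain pass, sharp oracle inequality, side constraint, sparse PCA.

## 1 Introduction

### 1.1 Background and motivation

When the covariates of a linear model are observed with noise, the unbiased version of the least squares criterion is a quadratic function $R_n$ on $\mathbb R^p$. In high dimensions it has directions of negative curvature. For any norm $\Omega$, the objective
$$F(\beta)=R_n(\beta)+\lambda\Omega(\beta)$$
is then unbounded below. The established remedy is to restrict $F$ to a ball $\|\beta\|_1\le Q$.

Elsener and van de Geer [7] proved that every stationary point of the restricted $\ell_1$-penalized problem satisfies an oracle inequality that is *sharp*: the risk of the oracle enters with constant one. The ball must contain the unknown target, while $Q\log p/n$ must not exceed the order of $\lambda$. For sparse PCA they also restrict to a small neighborhood of the unknown eigenvector.

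The ball ensures that a global minimum exists, but a theory of stationary points does not need one. This suggests the following question.

> Which stationary points of the unconstrained function $F$ satisfy the sharp oracle inequality, and can they be recognized from the data?

Write $R$ for the population risk. With a tuning parameter of the usual order, we show that at every stationary point $\tilde\beta$
$$F(\tilde\beta)\le F(0)\iff R(\tilde\beta)\le R(0)\iff \tilde\beta\text{ satisfies the sharp oracle inequality}.\tag{1.1}$$
Local minima exist, and all of them have these properties. So do the accumulation points of proximal gradient descent started at zero. No sparsity of the target is assumed.

The reason is that a norm is linear along rays, so it cannot compensate for negative curvature in the radial direction. At a local minimum this forces $\Omega(\tilde\beta)=O(1/\lambda)$. For the Lasso this is of order $\sqrt{n/\log p}$, the largest radius that the constrained theory tolerates.

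Since the two orders coincide, constants matter. We determine them for the corrected Lasso with isotropic Gaussian design and very large $p$, with $\lambda$ equal to $A$ times the noise level.

- For $A<1$, no stationary point is accurate.
- For every $A>1$, there is exactly one local minimum. It is accurate, and the remaining $(1-o(1))3^p$ stationary points are inconsistent.
- The test $F(\tilde\beta)\le F(0)$ has its own explicit threshold $A^*<2$, which can be arbitrarily close to $2$.

### 1.2 Related literature

The closest results are those of Loh and Wainwright and of Elsener and van de Geer. The corrected Lasso was introduced in [11]. Error bounds for all its stationary points are in [12], uniqueness under incoherence is in [13], and sharp oracle inequalities are in [7]. All are statements about the constrained problem, as are the results on sparse PCA in [7, 9].

The need to choose $Q$ is a stated motivation for the convex alternatives in [3, 5]. Wang, Liu and Zhang [18] analyze the particular solution reached by a path-following algorithm. Mei, Bai and Montanari [15] work in a Euclidean ball, for losses with bounded derivative. Second-order conditions are standard in the study of low-rank factorizations; see [14] for the matrix Lasso. We know of no earlier guarantee for all local minima of the unconstrained corrected Lasso.

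Several of our tools are borrowed. Bounding a critical point by combining its value with its radial derivative is an idea from variational methods [1]. The last step towards the oracle inequality is the two point argument of [7, 17]. The estimates for the sorted $\ell_1$-norm follow [2]. In the Gaussian model we use the primal-dual witness construction as in [13], Gordon's inequality in the spirit of [16], and a construction related to the $\ell_1$ quotient property [19].

### 1.3 Organization of the paper

Section 2 proves (1.1) in deterministic form. Section 3 treats corrected linear regression, corrected SLOPE, the Gaussian thresholds and sparse PCA. Section 4 discusses the scope of the results. The proofs are in the appendices.

## 2 Sharp oracle inequality

### 2.1 Conditions on the risk

Let $\Sigma$ be positive definite, let $\hat\Gamma$ be symmetric, and let $\beta^0,\hat\gamma\in\mathbb R^p$. Put
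$$\tau(u)=\|\Sigma^{1/2}u\|_2,\qquad \tau_0=\tau(\beta^0),\qquad q(u)=u^T\hat\Gamma u .$$
The risk and the empirical risk are
$$R(\beta)=\tfrac12\tau(\beta-\beta^0)^2-\tfrac12\tau_0^2,\qquad R_n(\beta)=\tfrac12q(\beta)-\hat\gamma^T\beta .$$
Thus $R(0)=F(0)=0$. A dot denotes the gradient. The following condition allows $\hat\Gamma$ to be indefinite.

**Condition 1 (Restricted curvature).** For some $\mu>0$ and all $u\in\mathbb R^p$,
$$q(u)\ge\tfrac34\tau(u)^2-\mu\,\tau(u)\,\Omega(u).$$

### 2.2 The regularization term along rays

Let $\lambda>0$ and let $\Omega$ be any norm, with dual norm $\Omega_*$. A point $\tilde\beta$ is *stationary* if
$$\dot R_n(\tilde\beta)+\lambda\tilde z=0\quad\text{for some }\tilde z\text{ with }\Omega_*(\tilde z)\le1,\ \ \tilde z^T\tilde\beta=\Omega(\tilde\beta).\tag{2.1}$$
Local minima are always meant on all of $\mathbb R^p$, so they are stationary. Multiplying (2.1) by $\tilde\beta$ gives
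$$F(\theta\tilde\beta)=(\theta^2/2-\theta)\,q(\tilde\beta),\qquad\theta\ge0.\tag{2.2}$$
Hence $F(\tilde\beta)\le0$ if and only if $q(\tilde\beta)\ge0$, and this holds at every local minimum.

**Lemma 2.1.** *Suppose that $\Omega_*(\dot R_n(\beta'))\le\lambda/2$. If $\tilde\beta$ is stationary and $\Delta=\tilde\beta-\beta'$, then*
$$\tfrac\lambda2\Omega(\Delta)+q(\Delta)\le2\lambda\Omega(\beta'),\tag{2.3}$$
$$\tfrac\lambda2\Omega(\Delta)+q(\tilde\beta)\le q(\beta')+5\lambda\Omega(\beta').\tag{2.4}$$

The familiar inequality (2.3) gives no bound on $\Omega(\Delta)$, because $q(\Delta)$ may be very negative. Inequality (2.4) gives one whenever $F(\tilde\beta)\le0$. It takes the place of the side constraint.

### 2.3 Effective sparsity and the oracle

To cover all norms, we define the estimation error of a candidate $\beta$ by
$$\mathcal E(\beta)=\sup_{u\in\mathbb R^p}\Big\{\lambda\big[\tfrac34\Omega(u)+\Omega(\beta)-\Omega(\beta+u)\big]-\tfrac14\tau(u)^2\Big\}.\tag{2.5}$$
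For a set $S$ of $s\ge1$ indices, $\beta_S$ is $\beta$ with the other entries set to zero. The effective sparsity is
$$\Gamma^2(S)=\max\big\{\|u_S\|_1^2/\tau(u)^2:\ u\neq0,\ \|u_{S^c}\|_1\le7\|u_S\|_1\big\}\le s/\Lambda_{\min}(\Sigma).$$

**Lemma 2.2.** *The function $\mathcal E$ is continuous, and $0\le\mathcal E(\beta)\le2\lambda\Omega(\beta)$. For the $\ell_1$-norm,*
$$\mathcal E(\beta)\le4\lambda^2\Gamma^2(S)+2\lambda\|\beta_{S^c}\|_1.$$
*For the sorted norm*
$$\Omega(\beta)=\sum_{j=1}^p\omega_j|\beta|_{(j)},\qquad\omega_j=\sqrt{\log(2p/j)},\qquad|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)},\tag{2.6}$$
*we have $\mathcal E(\beta)\le4\lambda^2s\log(2ep/s)/\Lambda_{\min}(\Sigma)+2\lambda\Omega(\beta_{S^c})$.*

The *oracle* $\beta^\star$ is a minimizer of $R+\mathcal E$ over $\mathbb R^p$. We also use the minimizer $\bar\beta$ of $R+\frac\lambda4\Omega$. Both are nonrandom. Comparison with zero shows that both have nonpositive risk, that is,
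$$\tau(\beta^\star-\beta^0)\le\tau_0,\qquad\tau(\bar\beta-\beta^0)\le\tau_0.\tag{2.7}$$

### 2.4 Main result

**Condition 2 (Empirical process).** For $\beta\in\{0,\bar\beta,\beta^\star\}$,
$$\Omega_*\big(\dot R_n(\beta)-\dot R(\beta)\big)\le\lambda/4.$$

**Theorem 2.1.** *Assume Conditions 1 and 2, and let $\lambda\ge16\mu\tau_0$. For a stationary point $\tilde\beta$, the following are equivalent:*

1. $F(\tilde\beta)\le F(0)$;
2. $R(\tilde\beta)\le R(0)$;
3. *the sharp oracle inequality holds:*
$$\tfrac\lambda4\Omega(\tilde\beta-\beta^\star)+R(\tilde\beta)\le\min_{\beta\in\mathbb R^p}\{R(\beta)+\mathcal E(\beta)\}.\tag{2.8}$$

*In particular, every local minimum satisfies (2.8). Moreover, the connected component of $\{F\le0\}$ that contains the origin is compact and contains a local minimum.*

**Corollary 2.1.** *Under the same assumptions, run unconstrained proximal gradient descent from zero with step size $1/L$, where $L>\max(\Lambda_{\max}(\hat\Gamma),0)$. The iterates are bounded, and each of their accumulation points satisfies (2.8).*

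**Remark 1.** In the regression model below, $\mu\tau_0$ is at most of the order of our bound on the noise in Condition 2. The requirement $\lambda\ge16\mu\tau_0$ therefore affects only constants.

## 3 Applications to specific estimation problems

A centered random vector is *$K$-sub-Gaussian* if each of its linear functionals $h$ satisfies $\|h\|_{\psi_2}\le K\|h\|_{L_2}$. We take $p\ge2$.

### 3.1 Corrected linear regression

We observe $Y=X\beta^0+\varepsilon\in\mathbb R^n$ and $Z=X+W\in\mathbb R^{n\times p}$. As in [7, 11], put
$$\hat\Gamma=Z^TZ/n-\Sigma_W,\qquad\hat\gamma=Z^TY/n.$$

**Assumption 1.** The arrays $X,W,\varepsilon$ are independent and have i.i.d. centered rows, with covariances $\Sigma\succ0$, $\Sigma_W\preceq\rho\Sigma$ and $\sigma^2$. The matrix $\Sigma_W$ is known. The rows of $(Y,Z)$ are $K$-sub-Gaussian.

With $\Sigma_Z=\Sigma+\Sigma_W$ and $g\sim N(0,I_p)$, define
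$$w=\mathbb E\,\Omega_*(\Sigma_Z^{1/2}g),\qquad d=\max_{\Omega(u)\le1}\|\Sigma_Z^{1/2}u\|_2,\qquad v_0^2=\sigma^2+(1+\rho)\tau_0^2.\tag{3.1}$$

**Corollary 3.1.** *There is a universal constant $C$ such that the following holds under Assumption 1, for every norm $\Omega$ and every $\beta^0\in\mathbb R^p$. If $t\ge1$,*
$$n\ge CK^4(1+\rho)^2t\qquad\text{and}\qquad\lambda\ge CK^2v_0\,\frac{w+d\sqrt t}{\sqrt n},$$
*then the conclusions of Theorem 2.1 and Corollary 2.1 hold with probability at least $1-3e^{-t}$.*

For the $\ell_1$-norm, $d^2=\max_j(\Sigma_Z)_{jj}$ and $w\le d\sqrt{2\log(2p)}$. With $t=\log(2p)$ we may take $\lambda\asymp K^2v_0d\sqrt{\log p/n}$. Every local minimum then satisfies
$$R(\tilde\beta)\le\min_{\beta,S}\big\{R(\beta)+4\lambda^2\Gamma^2(S)+2\lambda\|\beta_{S^c}\|_1\big\}.$$
This has the form of the bound in [7, Section 3.1]. Here neither the estimator, the oracle nor the target is confined to an $\ell_1$-ball.

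### 3.2 Corrected SLOPE

**Corollary 3.2.** *Let Assumption 1 hold and let $\Omega$ be the norm (2.6). For a sufficiently large universal $C$, suppose that $n\ge CK^4(1+\rho)^2\log(2p)$ and $\lambda\ge CK^2v_0\sqrt{\Lambda_{\max}(\Sigma_Z)/n}$. With probability at least $1-3/(2p)$, local minima exist and each of them satisfies*
$$R(\tilde\beta)\le\min_{1\le s\le p}\ \min_{\|\beta\|_0\le s}\Big\{R(\beta)+\frac{4\lambda^2s\log(2ep/s)}{\Lambda_{\min}(\Sigma)}\Big\}.$$

Suppose that $\beta^0$ is $s$-sparse, and treat $K$, $\sigma$ and the extreme eigenvalues as constants. The smallest admissible $\lambda$ gives
$$\|\tilde\beta-\beta^0\|_2^2\lesssim(1+\|\beta^0\|_2^2)\,\frac{s\log(2ep/s)}n$$
without knowledge of $s$. For $s\le p/2$ this is the order of the minimax lower bound in [3, Theorem 3]. The upper bounds in [3, 7, 11] have $\log p$ in place of $\log(2ep/s)$.

### 3.3 Exact thresholds for the corrected Lasso

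**Assumption 2.** The entries of $X,W,\varepsilon$ are independent centered Gaussian variables with fixed variances $1$, $\rho>0$ and $\sigma^2\ge0$. The vector $\beta^0$ has $\|\beta^0\|_2=1$ and support $S$ of size $s$. As $n\to\infty$, we have $p\to\infty$ and $s\log p/n\to0$.

Let $\Omega=\|\cdot\|_1$. For a fixed $A>0$, put
$$\ell=\sqrt{\frac{2(1+\rho)\log(2p)}n},\qquad v(b)=\sqrt{\sigma^2+(b-1)^2+\rho b^2},\qquad v=v(1),\qquad\lambda=Av\ell.$$
Here $v(b)$ is the standard deviation of an entry of $Y-bZ\beta^0$. The number $v\ell$ is the noise level: for $p\ge n$ it is the asymptotic size of $\max_{j\notin S}|\dot R_n(\beta^0)_j|$.

**Theorem 3.1.** *Let Assumption 2 hold and let $A>1$. There is $c>0$ such that, with probability tending to one:*

1. *$F$ has exactly one local minimum $\hat\beta$. It is supported in $S$, and*
$$\|\hat\beta-\beta^0\|_2^2+\lambda\|\hat\beta-\beta^0\|_1\le6\lambda^2s.$$
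2. *Every other stationary point $\tilde\beta$ has $\|\tilde\beta-\beta^0\|_2\ge c$. The submatrix $\hat\Gamma_{JJ}$ indexed by its support $J$ has a negative eigenvalue.*

The next theorem counts the other stationary points, finds the lowest objective value among them, and shows that the threshold $A=1$ is exact.

**Theorem 3.2.** *Let Assumption 2 hold, with $\log n=o(\log p)$.*

1. *For every $A>0$, the number of stationary points is $(1-o_P(1))3^p$.*
2. *For $A>1$, the smallest value of $F$ at a stationary point other than $\hat\beta$ converges in probability to*
$$\Phi(A)=\tfrac12\max_{b\ge1}\big\{b(b-2)-(v(b)-Av)_+^2\big\}.$$
3. *For $A<1$, there is $c>0$ such that, with probability tending to one, every stationary point has $\|\tilde\beta-\beta^0\|_2^2+\lambda\|\tilde\beta-\beta^0\|_1\ge c$.*

**Remark 2.** The number $\Phi(A)$ has the sign of $A-A^*$, where
$$A^*=v^{-1}\min_{b\ge2}\big\{v(b)-\sqrt{b(b-2)}\big\}.$$
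Thus the test $F(\tilde\beta)\le F(0)$ singles out $\hat\beta$ when $A>\max(1,A^*)$. It accepts an inconsistent stationary point when $1<A<A^*$. In that range, Theorem 3.1 needs curvature in a direction other than the radial one.

Taking $b(b-2)=1/\rho$ gives $v(b)^2\le4v^2+3+1/\rho<(2v+\rho^{-1/2})^2$, so $A^*<2$. For $\rho\ge1$ we also have $A^*\ge2(\sqrt\rho-1)/v$, so $A^*\to2$ as $\rho\to\infty$. Twice the noise level is therefore the smallest choice for which the test is valid for all $\rho$ and $\sigma$.

### 3.4 Sparse PCA

Let $X$ have i.i.d. $K$-sub-Gaussian rows with covariance $\Sigma$, and let $\hat\Sigma=X^TX/n$. Normalize the largest eigenvalue of $\Sigma$ to one. Let $\beta^0$ be a corresponding unit eigenvector, and let $\phi^2<1$ be the second eigenvalue. In this subsection
$$R_n(\beta)=\tfrac14\|\hat\Sigma-\beta\beta^T\|_F^2,\qquad R(\beta)=\tfrac14\|\Sigma-\beta\beta^T\|_F^2.$$
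Fix $0<\zeta\le(1-\phi^2)/2$ and $B\ge2$. For any norm $\Omega$, define $\mathcal E$ by (2.5) with $\tau=\sqrt\zeta\,\|\cdot\|_2$, and define $w,d$ by (3.1) with $\Sigma_Z=\Sigma$.

**Theorem 3.3.** *There are $c,C>0$, depending only on $K,\zeta,B$, with the following property. Let $t\ge1$, $n\ge Ct$ and $\lambda\ge C(w+d\sqrt t)/\sqrt n$. Let $\beta^\star$ be any nonrandom vector with $\|\beta^\star-\beta^0\|_2+\lambda\Omega(\beta^\star)\le c$. With probability at least $1-e^{-t}$, the function $R_n+\lambda\Omega$ has a local minimum $\tilde\beta$ with*
$$\phi^2+\zeta\le\|\tilde\beta\|_2^2\le B,\tag{3.2}$$
*and every such local minimum satisfies, after a possible change of sign,*
$$\tfrac\lambda4\Omega(\tilde\beta-\beta^\star)+R(\tilde\beta)\le R(\beta^\star)+\mathcal E(\beta^\star).$$

Both restrictions in [7, 9], the $\ell_1$-ball and the neighborhood of $\beta^0$, are replaced by a condition on the length of $\tilde\beta$. For the $\ell_1$-norm and an $s$-sparse $\beta^\star=\beta^0$, the required sample size is $n\gtrsim s\log p$.

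## 4 Discussion

In corrected regression, the side constraint is needed for a statement about all stationary points, but it is not needed for local minima. Without it, the accurate stationary points are identified by a single comparison with the origin.

The equivalence (1.1) holds for general covariances and norms, with constants that we have not optimized. The exact threshold $A=1$ is proved only for isotropic Gaussian design. For sparse PCA the origin is itself a local minimum, and we make no claim about finding a point that satisfies (3.2). The arguments use the homogeneity of the penalty and the polynomial form of the loss. They do not cover concave penalties, or the robust regression and classification losses of [7].

## Appendix A. Proofs of the lemmas in Section 2

**Proof of Lemma 2.1.** By (2.1), $\hat\Gamma\Delta=-\dot R_n(\beta')-\lambda\tilde z$. Also,
$$\tilde z^T\Delta\ge\Omega(\tilde\beta)-\Omega(\beta')\ge\Omega(\Delta)-2\Omega(\beta').$$
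Multiplying the identity by $\Delta$ gives (2.3). Since $\Omega_*(\hat\Gamma\Delta)\le3\lambda/2$,
$$q(\tilde\beta)=q(\beta')+2\beta'^T\hat\Gamma\Delta+q(\Delta)\le q(\beta')+3\lambda\Omega(\beta')+q(\Delta).$$
Together with (2.3), this gives (2.4). ∎

**Proof of Lemma 2.2.** The definition gives $\mathcal E\ge0$, $\mathcal E(0)=0$ and $|\mathcal E(\beta)-\mathcal E(\beta')|\le2\lambda\Omega(\beta-\beta')$. It remains to treat $\beta=\beta_S$. If the square bracket in (2.5) is at most $a\tau(u)$ for all $u$, then $\mathcal E(\beta)\le\lambda^2a^2$.

For the $\ell_1$-norm, the bracket is at most $\frac74\|u_S\|_1-\frac14\|u_{S^c}\|_1\le\frac74\Gamma(S)\tau(u)$.

For the sorted norm, order the coordinates so that $S=\{1,\dots,s\}$, $|\beta_1|\ge\dots\ge|\beta_s|$ and $|u_{s+1}|\ge\dots\ge|u_p|$. Put
$$N=\Big(\sum_{j\le s}\omega_j^2\Big)^{1/2}\|u\|_2,\qquad N'=\sum_{j>s}\omega_j|u_j|.$$
The rearrangement inequality gives $\Omega(\beta+u)\ge\Omega(\beta)-N+N'$. Since $|u|_{(j)}\le|u_j|$ for $j>s$, we also have $\Omega(u)\le N+N'$. The bracket is therefore at most $\frac74N$. Finally, $\sum_{j\le s}\omega_j^2\le s\log(2ep/s)$. ∎

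## Appendix B. Proofs of Theorem 2.1 and Corollary 2.1

**Proof of Theorem 2.1.** The optimality condition for $\bar\beta$ gives $\Omega_*(\dot R(\bar\beta))\le\lambda/4$ and
$$0\le\tfrac\lambda4\Omega(\bar\beta)=\bar\beta^T\Sigma(\beta^0-\bar\beta)\le\tau(\bar\beta)\big(\tau_0-\tau(\bar\beta)\big)\le\tau_0^2/4 .$$
In particular, $\tau(\bar\beta)\le\tau_0$. Condition 2 at $0$ and $\bar\beta$ gives $\Omega_*((\hat\Gamma-\Sigma)\bar\beta)\le\lambda/2$. Consequently
$$\Omega_*(\dot R_n(\bar\beta))\le\lambda/2,\qquad\lambda\Omega(\bar\beta)\le\tau_0^2,\qquad q(\bar\beta)\le\tfrac32\tau_0^2.\tag{B.1}$$

*1 implies 3.* By (2.2), $q(\tilde\beta)\ge0$. Put $\Delta=\tilde\beta-\bar\beta$. Then (2.4) and (B.1) give $\lambda\Omega(\Delta)\le13\tau_0^2$, so $\mu^2\Omega(\Delta)\le\lambda/2$. By Condition 1,
$$q(\Delta)\ge\tfrac12\tau(\Delta)^2-\mu^2\Omega(\Delta)^2\ge\tfrac12\tau(\Delta)^2-\tfrac\lambda2\Omega(\Delta).$$
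Now (2.3) yields $\tau(\Delta)\le2\tau_0$.

By (2.7), the vector $u=\tilde\beta-\beta^\star$ has $\tau(u)\le4\tau_0$. Condition 1 then gives $q(u)\ge\frac34\tau(u)^2-\frac\lambda4\Omega(u)$. Using Condition 2 and then stationarity,
$$\begin{aligned}
R(\tilde\beta)-R(\beta^\star)&=\dot R(\beta^\star)^Tu+\tfrac12\tau(u)^2\\
&\le\tfrac\lambda4\Omega(u)+\dot R_n(\tilde\beta)^Tu-q(u)+\tfrac12\tau(u)^2\\
&\le\lambda\big[\tfrac12\Omega(u)+\Omega(\beta^\star)-\Omega(\beta^\star+u)\big]-\tfrac14\tau(u)^2.
\end{aligned}$$
Adding $\frac\lambda4\Omega(u)$ proves (2.8).

*3 implies 2.* Take $\beta=0$ in (2.8).

*2 implies 1.* From $R(\tilde\beta)\le0$ we get $\tau(\tilde\beta)\le2\tau_0$. Suppose that $q(\tilde\beta)<0$. Then $\tilde\beta\ne0$, and Condition 1 gives $\tau(\tilde\beta)\le\frac43\mu\Omega(\tilde\beta)$ and $-q(\tilde\beta)\le2\mu\tau_0\Omega(\tilde\beta)$. By stationarity and Condition 2 at zero,
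$$\lambda\Omega(\tilde\beta)=\hat\gamma^T\tilde\beta-q(\tilde\beta)\le\tfrac\lambda4\Omega(\tilde\beta)+\tau_0\tau(\tilde\beta)-q(\tilde\beta)\le\big(\tfrac\lambda4+\tfrac{10}3\mu\tau_0\big)\Omega(\tilde\beta).$$
This contradicts $\lambda\ge16\mu\tau_0$.

*Compactness and existence.* Condition 1 implies $q\ge-\mu^2\Omega^2/3$. By (B.1), $R_n(\bar\beta)=\dot R_n(\bar\beta)^T\bar\beta-\frac12q(\bar\beta)\ge-\frac54\tau_0^2$. Expanding around $\bar\beta$ gives, with $x=\Omega(\beta-\bar\beta)$,
$$F(\beta)\ge-\tfrac94\tau_0^2+\tfrac\lambda2x-\tfrac{\mu^2}6x^2 .$$
So $F>0$ on the sphere $x=\lambda/\mu^2$. By (B.1) this sphere encloses the origin, and hence the whole component in question. A minimizer of $F$ over the corresponding closed ball is interior, so it is a local minimum. By (2.2), the segment joining it to the origin lies in $\{F\le0\}$. ∎

**Proof of Corollary 2.1.** The iterate $\beta^{(k+1)}$ minimizes
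$$R_n(\beta^{(k)})+\dot R_n(\beta^{(k)})^T(\beta-\beta^{(k)})+\tfrac L2\|\beta-\beta^{(k)}\|_2^2+\lambda\Omega(\beta).$$
This is an $L$-strongly convex majorant of $F$ that agrees with $F$ at $\beta^{(k)}$. Hence $F\le F(\beta^{(k)})$ on the entire segment between the two iterates. The iterates therefore stay in the compact component of Theorem 2.1.

Each step lowers $F$ by at least $\frac L2\|\beta^{(k+1)}-\beta^{(k)}\|_2^2$, so the steps tend to zero. An accumulation point is thus a fixed point of the continuous iteration map. It is stationary and has $F\le0$. ∎

## Appendix C. Deviation bounds for sub-Gaussian and Gaussian designs

For linear combinations $h,h'$ of the columns of a matrix with i.i.d. rows, put $\langle h,h'\rangle_n=h^Th'/n$. Let $\langle h,h'\rangle$ be its expectation with the coefficients held fixed. The corresponding norms are $\|\cdot\|_n$ and $\|\cdot\|$. The linear combinations form a Euclidean space under $\langle\cdot,\cdot\rangle$. The *width* of a subset $\mathcal T$ is $\mathbb E\sup_{h\in\mathcal T}\langle G,h\rangle$, where $G$ is standard Gaussian in this space.

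We use three published results.

- For $K$-sub-Gaussian rows and $\mathcal T$ in the unit ball, with probability at least $1-e^{-x^2}$ [10, Theorem 1.4],
$$\sup_{h\in\mathcal T}\big|\|h\|_n-\|h\|\big|\le CK^2(\operatorname{width}\mathcal T+x)/\sqrt n.\tag{C.1}$$
- For Gaussian rows and closed $\mathcal T$ in the unit sphere, with probability at least $1-e^{-x^2/2}$ [8],
$$\min_{h\in\mathcal T}\sqrt n\,\|h\|_n\ge\sqrt{n-1}-\operatorname{width}\mathcal T-x.\tag{C.2}$$
- The singular values of a standard Gaussian $N\times k$ matrix, $k\le N$, lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [6].

**Lemma C.1.** *Let $r\in\mathbb R^n$, and let $(r,Z)$ have i.i.d. $K$-sub-Gaussian rows. Define $w,d$ by (3.1) from the covariance of the rows of $Z$. For $t\ge1$ and a suitable universal $C_1$, put $\kappa=C_1K^2w/\sqrt n$ and $\delta=C_1K^2\sqrt{t/n}$. If $\delta\le1$, then with probability at least $1-e^{-t}$, for all $a\in\mathbb R$ and $u\in\mathbb R^p$,*
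$$\big|\|ar+Zu\|_n-\|ar+Zu\|\big|\le\kappa\Omega(u)+\delta\|ar+Zu\|,\tag{C.3}$$
$$|\langle r,Zu\rangle_n-\langle r,Zu\rangle|\le11\|r\|(\kappa+\delta d)\,\Omega(u).\tag{C.4}$$

**Proof.** For integers $k\ge1$, let $\mathcal T_k=\{ar+Zu:\|ar+Zu\|\le1,\ w\Omega(u)\le k\}$. Its projection on the span of $r$ has width at most $1$. Its projection on the orthogonal complement has width at most $k$, since projections do not increase width.

Apply (C.1) to every $\mathcal T_k$ with $x^2=t+k^2$. The failure probabilities sum to less than $e^{-t}$. When $\|ar+Zu\|=1$, the choice $k=\lfloor w\Omega(u)\rfloor+1$ gives (C.3). Homogeneity gives the general case.

For (C.4), take $\|r\|=\Omega(u)=1$ and $a=d+\kappa/\delta$. The elements $h_\pm=ar\pm Zu$ have $\|h_\pm\|\le2a$, and their deviations in (C.3) are at most $3\delta a$. Thus $|\|h_\pm\|_n^2-\|h_\pm\|^2|\le21\delta a^2$. Polarization bounds the left side of (C.4) by $42\delta a^2/(4a)\le11\delta a$. ∎

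Under Assumption 2, let $H_0$ be the span of $Y$ and the columns $Z_{\cdot j}$, $j\in S$. The other columns of $Z$ are independent of these. Put $T(u)=\ell\|u_{S^c}\|_1$.

**Lemma C.2.** *Under Assumption 2, there are numbers $\delta_n\to0$ such that, with probability tending to one, for all $h,h'\in H_0$ and $u\in\mathbb R^p$,*
$$|\langle h,h'\rangle_n-\langle h,h'\rangle|\le\delta_n\|h\|\|h'\|,\tag{C.5}$$
$$\|h+Zu\|_n\ge(1-\delta_n)\|h+Zu\|-T(u).\tag{C.6}$$
*Moreover, for any one $h\in H_0$ chosen as a function of $(Y,Z_S)$, with probability tending to one,*
$$\max_{j\notin S}|\langle h,Z_{\cdot j}\rangle_n|\le\ell\|h\|_n.\tag{C.7}$$

**Proof.** The singular value bound gives (C.5), because $\dim H_0=s+1=o(n)$.

The unit elements $h+Zu$ with $T(u)\le\theta$ form a set of width at most
$$\sqrt{s+1}+(\theta/\ell)\sqrt{2(1+\rho)\log(2p)}=\sqrt{s+1}+\theta\sqrt n.$$
Apply (C.2) for $\theta=1/n,2/n,\dots,1$ with $x=2\sqrt{\log n}$. This proves (C.6) for unit elements with $T(u)\le1$. For the other unit elements it is trivial, and the general case follows by homogeneity.

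Given $(Y,Z_S)$, the variables in (C.7) are $N(0,(1+\rho)\|h\|_n^2/n)$. A union bound gives failure probability at most $(4\pi\log(2p))^{-1/2}$. ∎

## Appendix D. Proofs of the results in Section 3

### D.1 Proofs of Corollaries 3.1 and 3.2

**Proof of Corollary 3.1.** Apply Lemma C.1 with $r=Y-Z\beta$ for each $\beta\in\{0,\bar\beta,\beta^\star\}$. The left side of (C.4) equals $|(\dot R_n(\beta)-\dot R(\beta))^Tu|$. By (2.7),
$$\|r\|^2=\sigma^2+\tau(\beta-\beta^0)^2+\beta^T\Sigma_W\beta\le4v_0^2.$$
This gives Condition 2.

By (C.3), $\|Zu\|_n^2\ge\|Zu\|^2-2\|Zu\|(\kappa\Omega(u)+\delta\|Zu\|)$. Since $\|Zu\|^2\le(1+\rho)\tau(u)^2$,
$$q(u)\ge\big(1-2\delta(1+\rho)\big)\tau(u)^2-2\kappa\sqrt{1+\rho}\,\tau(u)\Omega(u).$$
For large $C$ this is Condition 1 with $\mu=2\kappa\sqrt{1+\rho}$, and $16\mu\tau_0\le32\kappa v_0\le\lambda$. ∎

**Proof of Corollary 3.2.** Write $\Lambda=\Lambda_{\max}(\Sigma_Z)$. By Lemma 2.2 and Corollary 3.1 with $t=\log(2p)$, it suffices to show that $d^2\le\Lambda/\log(2p)$ and $w^2\le6\Lambda$.

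Concavity gives $k\log(2p/k)\ge\log(2p)$ for $1\le k\le p$. Put $c_k=|u|_{(k)}-|u|_{(k+1)}$, with $|u|_{(p+1)}=0$. Then
$$\Omega(u)\ge\sum_kc_kk\omega_k\ge\sqrt{\log(2p)}\sum_kc_k\sqrt k\ge\sqrt{\log(2p)}\,\|u\|_2,$$
which bounds $d$.

Let $G=\Sigma_Z^{1/2}g/\sqrt\Lambda$ and $V=p^{-1}\sum_j\exp(G_j^2/4)$. Then $V\ge1$, $\mathbb EV\le\sqrt2$, and
$$|G|_{(j)}^2\le4\log(pV/j)\le4\omega_j^2(1+\log_2V).$$
Since $\Omega_*(G)\le\max_j|G|_{(j)}/\omega_j$, Jensen's inequality gives $\mathbb E\,\Omega_*(G)^2\le6$. ∎

### D.2 Proof of Theorem 3.1

We work on an event of probability tending to one. On it, all $o(\cdot)$ and $O(\cdot)$ terms have deterministic bounds that are uniform over stationary points.

Put $r=Y-Z\beta^0$ and $\xi=-\dot R_n(\beta^0)$, so that $\xi_j=\langle r,Z_{\cdot j}\rangle_n-\langle r,Z_{\cdot j}\rangle$. Then $\mathbb E\|\xi_S\|_2^2=O(s/n)$. By Markov's inequality and Lemma C.2 we may assume
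$$\|\xi_S\|_2\le\tfrac12\lambda\sqrt s=o(1),\qquad\|\xi_{S^c}\|_\infty\le(v+o(1))\ell,\qquad\|\hat\Gamma_{SS}-I\|_{\rm op}=o(1).\tag{D.1}$$
Squaring (C.6) with $h=0$ gives, for large $n$ and all $u$,
$$q(u)\ge\tfrac34\|u\|_2^2-2\sqrt{1+\rho}\,\|u\|_2T(u)\ge\tfrac12\|u\|_2^2-4(1+\rho)T(u)^2.\tag{D.2}$$

**Step 1: an isolated local minimum.** Let $\hat\beta$ minimize $F$ among vectors supported in $S$. Its optimality condition and (D.1) give $\|\hat\beta-\beta^0\|_2\le2\lambda\sqrt s$, which implies the stated error bound. By (C.5), $\|Y-Z\hat\beta\|_n=v+o(1)$.

Put $c_0=(A-1)v/2$. Then (C.7) gives $\|\dot R_n(\hat\beta)_{S^c}\|_\infty\le\lambda-c_0\ell$. With $\hat z=-\dot R_n(\hat\beta)/\lambda$, it follows that for all $u$
$$\lambda\big(\|\hat\beta+u\|_1-\|\hat\beta\|_1-\hat z^Tu\big)\ge c_0T(u).$$
Hence $F(\hat\beta+u)-F(\hat\beta)\ge\frac12q(u)+c_0T(u)$. By (D.2), $\hat\beta$ is a strict local minimum.

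If $\tilde\beta=\hat\beta+u$ is stationary and $u\ne0$, then $q(u)=-\lambda(\tilde z-\hat z)^Tu\le-c_0T(u)$. Together with (D.2) and $q\ge-\rho\|\cdot\|_2^2$, this gives
$$T(\tilde\beta)\ge c_1:=\frac{c_0}{4(1+\rho)},\qquad\rho\|\tilde\beta-\hat\beta\|_2^2\ge c_0c_1.\tag{D.3}$$
So $\tilde\beta$ is bounded away from $\beta^0$.

A local minimum with support $J$ has $\hat\Gamma_{JJ}\succeq0$, because the penalty is locally linear on vectors supported in $J$. It remains to exclude $\hat\Gamma_{JJ}\succeq0$ at stationary points other than $\hat\beta$.

**Step 2: identities at the other stationary points.** Let $\tilde\beta\ne\hat\beta$ be stationary. From now on put
$$\Delta=\tilde\beta-\beta^0,\qquad u=\tilde\beta_{S^c},\qquad T=T(u)\ge c_1.$$
Since $\hat\Gamma\Delta=\xi-\lambda\tilde z$, (D.1) gives $\|(\hat\Gamma\Delta)_S\|_2=o(1)$ and
$$D:=-u^T\hat\Gamma\Delta=AvT-\langle r,Zu\rangle_n\ge c_0T.\tag{D.4}$$
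Thus $q(\Delta)=-D+o(\|\Delta\|_2)$. By (D.2), $\|\Delta\|_2=O(T)=O(D)$. Also, $D$ is bounded away from zero. For vectors $a$ supported in $S$ with $\|a\|_2=O(1)$, we obtain
$$q(\Delta+a)=\|a\|_2^2-(1+o(1))D.\tag{D.5}$$

**Step 3: reduction to five numbers.** Suppose that $\hat\Gamma_{JJ}\succeq0$, where $J$ is the support of $\tilde\beta$. Put
$$m=\|\beta^0_{S\setminus J}\|_2^2\le1,\qquad x=\|\Delta_{S\cap J}\|_2,$$
so that $\|\Delta_S\|_2^2=m+x^2$. The vector $\Delta+\beta^0_{S\setminus J}$ is supported in $J$. Hence (D.5) gives
$$D\le m+o(1).\tag{D.6}$$
Therefore $D$, $T$ and $\|\Delta\|_2$ are bounded. So is $\|Z\Delta\|_n^2=q(\Delta)+\rho\|\Delta\|_2^2$, and hence also $\|Zu\|_n$.

For $a$ as in Step 2, the relation $a^T\hat\Gamma\Delta=o(1)$ now reads
$$\langle Za,Zu\rangle_n=-a^T\Delta+o(1).\tag{D.7}$$
The population projection of $r$ on the columns of $Z$ gives
$$r=-\frac\rho{1+\rho}Z\beta^0+v_\perp f,\qquad v_\perp^2=\sigma^2+\frac\rho{1+\rho}=v^2-\frac{\rho^2}{1+\rho}.$$
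Here $f\in H_0$, $\|f\|=1$, and $\langle f,Z_{\cdot j}\rangle=0$ for all $j$. Put $y=\langle f,Zu\rangle_n$, which is bounded. We derive three more inequalities for $D,T,m,x,y$.

First, $(\beta^0)^T\Delta\le x\sqrt{1-m}-m$. By (D.4) and (D.7),
$$AvT\le D+\frac\rho{1+\rho}\big(x\sqrt{1-m}-m\big)+v_\perp y+o(1).\tag{D.8}$$

Second, let $h\in H_0$ have $\|h\|=1$, and let $L=\delta_n^{-1/2}$. Since $\|Lh-Zu\|\ge L$, (C.5) and (C.6) give
$$L^2-2L(\delta_nL+T)\le\|Lh-Zu\|_n^2\le(1+\delta_n)L^2-2L\langle h,Zu\rangle_n+O(1).$$
Hence $\langle h,Zu\rangle_n\le T+o(1)$. By (D.7), the element $h_1=yf-Z\Delta_S/(1+\rho)$ has $\langle h_1,Zu\rangle_n=\|h_1\|^2+o(1)$. Thus $\|h_1\|^2\le T\|h_1\|+o(1)$, which implies
$$\frac{m+x^2}{1+\rho}+y^2\le T^2+o(1).\tag{D.9}$$

Third, let $h_2=Z\Delta-(1+\rho)yf$. Then
$$\|h_2\|^2=(1+\rho)\|\Delta\|_2^2+(1+\rho)^2y^2,\qquad\|h_2\|_n^2=\rho\|\Delta\|_2^2-D+(\rho^2-1)y^2+o(1).$$
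By (C.6), $\|h_2\|\le\|h_2\|_n+T+o(1)$. The Cauchy–Schwarz inequality gives $\frac\rho{1+\rho}\|h_2\|^2\le\|h_2\|_n^2+\rho T^2+o(1)$, that is,
$$D+(1+\rho)y^2\le\rho T^2+o(1).\tag{D.10}$$

**Step 4: the inequalities are incompatible.** Suppose that such a point exists on our event for infinitely many $n$. Along a subsequence the five numbers converge. Their limits satisfy (D.6) and (D.8)–(D.10) without error terms, with $T>0$ and $D>0$. Since $D\le m$,
$$D-\frac{\rho m}{1+\rho}\le\frac D{1+\rho}\le\frac{\sqrt{mD}}{1+\rho}.$$
Thus (D.8) gives
$$AvT\le\Xi:=\frac{\sqrt m\sqrt D+\rho x\sqrt{1-m}}{1+\rho}+v_\perp y.$$

If $\rho\ge1$, the Cauchy–Schwarz inequality and (D.9) give
$$\Xi^2\le\Big(\frac{m+\rho^2(1-m)}{1+\rho}+v_\perp^2\Big)\Big(\frac{D+x^2}{1+\rho}+y^2\Big)\le v^2T^2.$$

If $\rho<1$, add $\rho^2$ times (D.9) to $1-\rho$ times (D.10), and use $D\le m$. This yields $(D+\rho^2x^2)/(1+\rho)+y^2\le\rho T^2$. Hence
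$$\Xi^2\le\Big(\frac1{1+\rho}+v_\perp^2\Big)\Big(\frac{D+\rho^2x^2}{1+\rho}+y^2\Big)\le(1+\sigma^2)\rho T^2\le v^2T^2.$$

Both cases contradict $A>1$. ∎

### D.3 Proof of Theorem 3.2

**Part 1.** Each principal minor of $\hat\Gamma$ is a polynomial in $Z$ that does not vanish at $Z=0$. Almost surely all of them are nonzero. Each sign pattern then carries at most one stationary point.

Fix $z\in\{-1,0,1\}^p$ with support $J$ of size at least $p/2$. With probability tending to one, the matrix $V=Z_JZ_J^T/n-\rho I_n$ has smallest eigenvalue at least $p/(4n)$. Define
$$h=V^{-1}(\lambda Zz-\rho Y),\qquad g=Z^Th/n,\qquad\beta=(\lambda z-g)_J/\rho.$$
Then $Y-Z\beta=h$ and $\dot R_n(\beta)=-g-\rho\beta$. If $\|g\|_\infty<\lambda$, the vector $\beta$ is therefore stationary with sign pattern $z$.

We have $\|Zz\|_2=O_P(\sqrt{np})$, while $\|Y\|_2$ and $\max_j\|Z_{\cdot j}\|_2$ are $O_P(\sqrt n)$. Since $p$ grows faster than every power of $n$,
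$$\|g\|_\infty=O_P(\lambda n/\sqrt p+n/p)=o_P(\lambda).$$
The failure probability for a given $z$ thus tends to zero, uniformly in $z$. These patterns make up a fraction $1-o(1)$ of all patterns. Markov's inequality applied to the fraction that fail proves part 1.

**Part 2, lower bound.** We use the identity
$$2R_n(\beta)=\|Y-Z\beta\|_n^2-\|Y\|_n^2-\rho\|\beta\|_2^2,\tag{D.11}$$
in which $\|Y\|_n^2=1+\sigma^2+o(1)$.

Let $\tilde\beta\ne\hat\beta$ be stationary, with the notation of Step 2 in D.2. By (2.2) and (D.5) with $a=\beta^0$,
$$2F(\tilde\beta)=(1+o(1))D-1.$$
We may assume that $F(\tilde\beta)\le\Phi(A)+1$. Then $D$, $T$ and $\|\Delta\|_2$ are bounded. By (D.3), $\|\Delta\|_2$ is also bounded away from zero.

Fix $b\ge1$, and put $\theta=(b-1)/\|\Delta\|_2$ and $\beta=\beta^0+\theta\Delta$. We have $R_n(\beta^0)=-\frac12+o(1)$ and $\xi^T\Delta=AvT-D+o(1)$. Expanding around $\beta^0$ gives
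$$2R_n(\beta)+2Av\theta T=(2\theta-\theta^2)D-1+o(1)\le2F(\tilde\beta)+o(1).$$
Let $N=\|Y-Z\beta\|$, so that $N^2=\sigma^2+(b-1)^2+\rho\|\beta\|_2^2\le v(b)^2$. By (C.6),
$$\|Y-Z\beta\|_n^2+2Av\theta T\ge\min_{t\ge0}\{(N-t)_+^2+2Avt\}-o(1)=N^2-(N-Av)_+^2-o(1).$$
With (D.11), these inequalities give $2F(\tilde\beta)\ge b(b-2)-(v(b)-Av)_+^2-o(1)$. Choose $b$ to attain the maximum in $\Phi(A)$.

**Part 2, upper bound.** Fix $b\ge1$ and put $r_b=Y-bZ\beta^0$. Given $(Y,Z_S)$, the variables $g_j=\langle Z_{\cdot j},r_b\rangle_n/\|r_b\|_n$, $j\notin S$, are i.i.d. $N(0,(1+\rho)/n)$. Since $\log n=o(\log p)$, the $n$ largest values of $|g_j|$ all equal $(1+o_P(1))\ell$.

Let $u_b$ have entries $\operatorname{sign}(g_j)/(n\ell)$ at those indices and zero elsewhere. The components of the columns $Z_{\cdot j}$ orthogonal to $r_b$ in $\mathbb R^n$ are conditionally independent of the $g_j$. Their contribution to $\|Zu_b\|_n^2$ has mean at most $(1+\rho)\|u_b\|_2^2$. Hence
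$$\ell\|u_b\|_1=1,\qquad\|u_b\|_2^2=\frac1{n\ell^2}\to0,\qquad\|Zu_b-r_b/v(b)\|_n=o_P(1).\tag{D.12}$$
Put $\beta(b)=b\beta^0+(v(b)-Av)_+u_b$. By (D.11), (D.12) and $\lambda\|\beta^0\|_1\to0$,
$$2F(\beta(b))=b(b-2)-(v(b)-Av)_+^2+o_P(1).$$
The limit tends to $-\infty$ as $b\to\infty$, whereas $2F(\hat\beta)=-1+o_P(1)$.

Choose a fixed grid $1<b_1<\dots<b_k$ of mesh at most $\eta$ such that the limit at $b_k$ is below $-2$. Join $\hat\beta,\beta(b_1),\dots,\beta(b_k)$ by segments. Each has length at most $\eta+o_P(1)$. Since $F+\frac\rho2\|\cdot\|_2^2$ is convex, on this path
$$F\le\Phi(A)+\rho\eta^2/8+o_P(1).$$

We now use the mountain pass theorem for locally Lipschitz functions [4]. It requires that every sequence with bounded values, along which some subgradients tend to zero, has a convergent subsequence. It then states that, given a strict local minimum and a point with smaller value, the infimum over connecting paths of the maximum along the path is a stationary value. This value exceeds the value at the local minimum.

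The sequence condition holds for $F$, because $\hat\Gamma$ is invertible and the subgradients of the penalty are bounded. So there is a stationary point other than $\hat\beta$ with value at most $\Phi(A)+\rho\eta^2/8+o_P(1)$. Since $\eta$ is arbitrary, part 2 follows.

**Part 3.** Neither (D.1) nor (D.12) uses $A>1$. Suppose that a stationary point has $\|\Delta\|_2^2+\lambda\|\Delta\|_1\le c\le1$. By (D.1),
$$\|Z\Delta\|_n^2=\Delta^T(\xi-\lambda\tilde z)+\rho\|\Delta\|_2^2\le(1+1/A+\rho)c+o(1).$$
Stationarity and (D.12) with $b=1$ give
$$Av\ge-\dot R_n(\tilde\beta)^Tu_1=\langle r-Z\Delta,Zu_1\rangle_n+\rho\tilde\beta^Tu_1\ge v-\|Z\Delta\|_n-o_P(1).$$
For $A<1$ and small $c$, these bounds contradict each other. ∎

### D.4 Proof of Theorem 3.3

Let $c=\eta$ be small. Constants in $O(\cdot)$ depend only on $\zeta$ and $B$. Apply Lemma C.1 with $Z=X$ and $r=X\beta^\star$. For large $C$ we have $\delta\le\eta$ and $\kappa+\delta d\le\eta\lambda$. With $E=\hat\Sigma-\Sigma$, the lemma gives
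$$\Omega_*(E\beta^\star)\le22\eta\lambda,\qquad|u^TEu|\le3\eta\big(\|u\|_2+\lambda\Omega(u)\big)^2\quad\text{for all }u.\tag{D.13}$$
The Hessian of $R$ is $\|\beta\|_2^2I+2\beta\beta^T-\Sigma$. At $\beta^0$ it is at least $2\zeta I$. For $\|\beta-\beta^0\|_2\le1$, it differs from its value at $\beta^0$ by at most $9\|\beta-\beta^0\|_2$ in operator norm. So $R$ is $\zeta$-strongly convex on $\mathcal B=\{\|\beta-\beta^0\|_2\le\zeta/9\}$.

*Existence.* Minimize $F$ over $\mathcal B\cap\{\lambda\Omega\le1\}$. On this set $R_n-R$ is a constant plus $O(\eta)$, by (D.13). Comparison with $\beta^\star$ shows that a minimizer satisfies
$$\tfrac\zeta2\|\beta-\beta^0\|_2^2+\lambda\Omega(\beta)=O(\eta).$$
For small $\eta$ it is an interior point and satisfies (3.2).

*The penalty is bounded.* Let $\tilde\beta$ be any local minimum satisfying (3.2), and put $N=\|\tilde\beta\|_2^2$. The first- and second-order conditions for $\theta\mapsto F(\theta\tilde\beta)$ at $\theta=1$ are
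$$N^2-\tilde\beta^T\hat\Sigma\tilde\beta+\lambda\Omega(\tilde\beta)=0,\qquad3N^2-\tilde\beta^T\hat\Sigma\tilde\beta\ge0.$$
Hence $\lambda\Omega(\tilde\beta)\le2N^2\le2B^2$.

*Localization.* Since $F$ is even, we may assume that $a=\tilde\beta^T\beta^0\ge0$. Stationarity reads
$$\dot R(\tilde\beta)=(NI-\Sigma)\tilde\beta=E\tilde\beta-\lambda\tilde z.$$
Multiply by $\beta^\star$, and use (D.13) and the assumption on $\beta^\star$. This gives $(N-1)a=O(\eta)$. Multiplying by $\tilde\beta$ gives
$$(N-1)a^2+\zeta(N-a^2)\le\tilde\beta^TE\tilde\beta=O(\eta).$$
Thus $N-a^2=O(\eta)$, and so $a^2\ge\zeta/2$. It follows that $N=1+O(\eta)$ and $\|\tilde\beta-\beta^0\|_2^2=O(\eta)$. In particular, $\tilde\beta\in\mathcal B$.

*The oracle inequality.* Put $u=\tilde\beta-\beta^\star$. Since $\lambda\Omega(u)=O(1)$, (D.13) gives, for small $\eta$,
$$u^TE\tilde\beta=u^TE\beta^\star+u^TEu\le\tfrac\lambda2\Omega(u)+\tfrac\zeta4\|u\|_2^2.$$
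By strong convexity on $\mathcal B$ and stationarity,
$$R(\tilde\beta)-R(\beta^\star)\le\dot R(\tilde\beta)^Tu-\tfrac\zeta2\|u\|_2^2\le\lambda\big[\tfrac12\Omega(u)+\Omega(\beta^\star)-\Omega(\beta^\star+u)\big]-\tfrac\zeta4\|u\|_2^2.$$
Add $\frac\lambda4\Omega(u)$ and use (2.5). ∎
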